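# A Short Proof of NP-completeness for the Logic of Set Descriptions and Set Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that consistency in Manandhar's attributive logic of set descriptions and set operations has a sound, complete and terminating decision procedure and is NP-complete. Each construct of the logic expresses equations or inclusions between sets, and these remain true when every set is intersected with one fixed set. This observation yields a guess-and-check procedure that takes the place of the original rewrite system. It needs no normal forms and no translation into first-order logic. NP-hardness already holds for conjunctions of unnested set descriptions over variables, two atoms and one relation symbol.

**Subject Areas:** feature logic, set descriptions, computational complexity

## 1 Introduction

Constraint-based grammars often need attributes whose values are sets. For instance, the arguments required by a head may be split between those supplied by its complements $x$ and those still required by its mother $y$:

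$$\mathit{subcat}:\mathit{comps}(x)\cup\mathit{subcat}(y)\ \sqcap\ \mathit{comps}(x)\neq\mathit{subcat}(y).$$

Here $\neq$ expresses disjointness. Manandhar [1994] introduced a logic for such descriptions, with HPSG as the intended application. The main result of that paper is the following.

> **Main Theorem.** There is a sound, complete and terminating procedure for the consistency of terms of the logic. The problem is NP-complete, and remains so without set operations.

The original argument uses 23 rewrite rules, 8 deduction rules and 6 clash conditions. It requires an invariance check for each rule, a termination argument, and a case analysis showing that clash-free normal forms have models.

Our argument labels each subterm with one element at which it holds. It then discards every element that is neither a label nor the value of a name. A single calculation, common to all the constructs, shows that the term is still satisfied. What remains is small enough to guess and check.

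We prove the Main Theorem for the whole logic with its original semantics, and also for its constraint systems. The procedure differs from Manandhar's. We do not prove the original rules correct, and as printed they need repairs (section 7). Restriction to witnesses is a classical idea, and our hardness reduction adapts one from set unification. Sections 6 and 7 give the sources.

## 2 The logic of Set descriptions

The alphabet contains *variables* $x,y,\dots$, *atoms* $a,b,\dots$, *constants* $c,\dots$, *primitive concepts* $C,\dots$ (among them $\top$ and $\bot$), and *relation symbols* $f,g,h,\dots$. A **name** is a variable, atom or constant. A **literal** $P$ is a name or a primitive concept, possibly negated. **Terms** are built by the constructs in the first column of figure 1, where the $T_i$ are terms.

A **structure** $M$ for a part of the alphabet has a non-empty universe $U$. It gives each name $t$ in that part a value $t^M\in U$, each concept a value $C^M\subseteq U$, and each relation symbol a value $f^M\subseteq U\times U$. We write $f^M(e)=\{e' : (e,e')\in f^M\}$ and require:

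- **(S1)** Distinct atoms have distinct values, and so do distinct constants.
- **(S2)** $f^M(a^M)=\emptyset$ for all relation symbols $f$ and atoms $a$.
- **(S3)** $\top^M=U$ and $\bot^M=\emptyset$.

A structure for the whole alphabet is called **full**. It is the same thing as an interpretation together with an assignment in [Manandhar, 1994].

Literals have the denotations $[\![t]\!]=\{t^M\}$ and $[\![C]\!]=C^M$, with negation read as complement in $U$. For a term $T$ whose children in figure 1 are $T_1,\dots,T_m$ (possibly none), the denotation is given by:

> $(*)$ $e\in[\![T]\!]$ iff there are $e_1\in[\![T_1]\!],\dots,e_m\in[\![T_m]\!]$ such that $e,e_1,\dots,e_m$ satisfy the local condition of $T$.

| Term | Children | Local condition |
|---|---|---|
| $P$ | none | $\{e\}\subseteq[\![P]\!]$ |
| $f:T_1$ | $T_1$ | $f(e)=\{e_1\}$ |
| $\exists f:T_1$ | $T_1$ | $\{e_1\}\subseteq f(e)$ |
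| $\forall f:P$ | none | $f(e)\subseteq[\![P]\!]$ |
| $f:\{T_1,\dots,T_m\}$ | $T_1,\dots,T_m$ | $f(e)=\{e_1\}\cup\dots\cup\{e_m\}$ |
| $f:\{T_1,\dots,T_m\}_=$ | $T_1,\dots,T_m$ | as above, and $\{e_i\}\cap\{e_j\}=\emptyset$ for $i<j$ |
| $f:g(x)\cup h(y)$ | none | $f(e)=g(x)\cup h(y)$ |
| $f:g(x)\cap h(y)$ | none | $f(e)=g(x)\cap h(y)$ |
| $f:\ \supseteq g(x)$ | none | $g(x)\subseteq f(e)$ |
| $f(x)\neq g(y)$ | none | $f(x)\cap g(y)=\emptyset$ |
| $T_1\sqcap T_2$ | $T_1,T_2$ | $\{e_1\}=\{e\}=\{e_2\}$ |
| $x_1\sqcup\dots\sqcup x_k$ | none | $\{e\}\subseteq\{x_1\}\cup\dots\cup\{x_k\}$ |

*Figure 1: Syntax and semantics. In the last column, symbols stand for their values in $M$.*

This is the original semantics, clause by clause. As in the original, $\forall f$ applies only to literals. The last row is included to cover Manandhar's disjunctive constraints as well.

A term is **consistent** if its denotation is non-empty in some full structure.

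## 3 Consistency checking

A **constraint system** $\Gamma$ is a finite non-empty conjunction of constraints $x=T$. A structure $M$ **satisfies** $\Gamma$ if $x^M\in[\![T]\!]$ for each of them, and $\Gamma$ is **consistent** if some full structure satisfies it. A term $T$ is consistent iff $x=T$ is consistent for a fresh variable $x$. It is therefore enough to treat systems.

Fix $\Gamma$, and let $\Sigma$ consist of its symbols together with $\top$ and $\bot$. Each constraint $x=T$ contributes the syntax tree of $T$, with children as in figure 1. Different occurrences of a subterm are different nodes. Put

$$n=(\text{number of nodes})+(\text{number of names in }\Sigma).$$

This is at most linear in the length of $\Gamma$.

A **labelling** maps the nodes into the universe. It is **valid** if:

- **(V1)** For each constraint $x=T$, the root of its tree has label $x^M$.
- **(V2)** At each node, the local condition holds of that node's label and its children's labels.

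**Lemma 1.** *A structure satisfies $\Gamma$ iff $\Gamma$ has a valid labelling in it.*

*Proof.* By induction on $T$, we have $e\in[\![T]\!]$ iff the tree of $T$ has a labelling that obeys (V2) and has $e$ at the root. The induction step is $(*)$, since the subtrees of the children are disjoint and can be labelled independently. Apply this to each constraint $x=T$ with $e=x^M$. ∎

A **candidate** consists of a universe $\{1,\dots,k\}$ with $1\le k\le n$, values over it for the symbols of $\Sigma$, and a labelling. It is **clash-free** if (S1)–(S3), (V1) and (V2) hold.

> **Procedure.** Choose a candidate non-deterministically, and accept if it is clash-free.

## 4 Invariance, Completeness and Termination

Let $W$ be a subset of the universe of $M$ that contains the values of the names in $\Sigma$. The **restriction** $M_W$ has universe $W$ and interprets only $\Sigma$. Names keep their values, a concept $C$ has value $C^M\cap W$, and a relation symbol $f$ has value $f^M\cap(W\times W)$.

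**Theorem 2 (Invariance).** *Let $\lambda$ be a valid labelling in a structure $M$. Let $W$ consist of its labels and the values of the names in $\Sigma$. Then $M_W$ is a structure with at most $n$ elements, and $\lambda$ is valid in $M_W$.*

*Proof.* The size bound follows from the definition of $n$. Conditions (S1)–(S3) and (V1) are inherited from $M$.

For (V2), each local condition consists of equations and inclusions. Their sides are built by $\cup$ and $\cap$ from sets of the forms

$$\emptyset,\qquad \{w\},\qquad f(w),\qquad [\![P]\!]\qquad\qquad(w\in W).$$

Passing from $M$ to $M_W$ replaces each of these by its intersection with $W$. For negated literals this is the identity $W\setminus(X\cap W)=(U\setminus X)\cap W$. For the others it is the definition of $M_W$.

The map $X\mapsto X\cap W$ commutes with $\cup$ and $\cap$. Hence both sides of every equation or inclusion are intersected with $W$, and it stays true. ∎

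**Theorem 3 (Soundness and Completeness).** *$\Gamma$ is consistent iff it has a clash-free candidate.*

*Proof.* Suppose a full structure satisfies $\Gamma$. Take a valid labelling by Lemma 1, restrict by Theorem 2, and number the remaining elements. The result is a clash-free candidate.

Conversely, given a clash-free candidate, we only have to interpret the symbols outside $\Sigma$. Give each such atom or constant a new element of its own, and add the new elements to $\top$. Give the remaining variables arbitrary values, and make the remaining concepts and relations empty. This is a full structure.

In the local conditions, the sets $\{w\}$ and $f(w)$ are unchanged. The sets $[\![P]\!]$ can only grow, and they occur only on the right of inclusions. So the labelling is still valid, and Lemma 1 applies. ∎

The proof also shows that the procedure loses no solutions. Up to renaming of elements, every full structure satisfying $\Gamma$ restricts to an accepted candidate, and every accepted candidate extends to such a structure.

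**Theorem 4 (Termination).** *The procedure has finitely many branches, and each takes time polynomial in the length of $\Gamma$.*

*Proof.* A node mentions at most three relation or concept symbols, so $\Sigma$ contains $O(n)$ of them. The value of each takes at most $n^2$ bits. Names and labels take $O(n\log n)$ bits in all. A candidate therefore has $O(n^3)$ bits.

Testing it takes polynomially many unions, intersections, complements and comparisons of subsets of $\{1,\dots,k\}$. ∎

Trying every candidate thus decides consistency deterministically.

## 5 NP-completeness

For the lower bound we use Cook's theorem that satisfiability of propositional formulas in conjunctive normal form is NP-complete [Cook, 1971]. This is the only external result our proof needs. The encoding is adapted from [Dovier et al., 1996].

**Theorem 5 (NP-completeness).** *Consistency of terms, and of constraint systems, is NP-complete. It is NP-hard already for conjunctions of terms $f:\{t_1,\dots,t_m\}$ with one fixed $f$, where each $t_i$ is a variable or one of two atoms.*

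*Proof.* Theorems 3 and 4 give membership in NP.

Let $\varphi$ be in conjunctive normal form. Take two atoms $\mathit{true}$ and $\mathit{false}$, and two variables $x_p$ and $x_{\neg p}$ for each propositional variable $p$ of $\varphi$. Let $T_\varphi$ be the conjunction of:

1. $f:\{\mathit{true},\mathit{false}\}$;
2. $f:\{x_p,x_{\neg p}\}$ for each $p$;
3. $f:\{\mathit{false},x_{l_1},\dots,x_{l_k}\}$ for each clause $l_1\vee\dots\vee l_k$.

This term can be computed in polynomial time.

Suppose $e\in[\![T_\varphi]\!]$. Then every listed set has the value $f(e)$, which by (1) and (S1) consists of the two distinct truth values. By (2), $x_p$ and $x_{\neg p}$ take opposite truth values, so they define a truth assignment. By (3), this assignment makes a literal of each clause true.

Conversely, suppose an assignment satisfies $\varphi$. Take as universe all atoms and constants, each denoting itself, and one further element $r$. Let $f$ denote $\{(r,\mathit{true}),(r,\mathit{false})\}$, and give each $x_l$ the truth value of $l$. Send the other variables to $r$, let $\top$ denote the universe, and make all other concepts and relations empty. In this full structure every listed set equals $f(r)$, so $r\in[\![T_\varphi]\!]$. ∎

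Theorems 3–5 together prove the Main Theorem.

## 6 Comparison with the Schönfinkel-Bernays class

A model of a function-free $\exists^*\forall^*$ sentence remains a model when it is restricted to the values of the constants and the existential witnesses [Bernays and Schönfinkel, 1928; Ramsey, 1930]. Theorem 2 applies the same idea directly to terms. Johnson [1991; 1994] used this class of sentences to decide feature constraints, including set-valued features. Manandhar [1994, section 6] outlines a translation of the present logic into it.

That translation is the closest earlier route to our upper bound, although Manandhar does not use it for this purpose. To obtain the bound from it, one must:

1. translate every construct, including intersection, subset and fixed cardinality, which the outline omits;
2. axiomatise atoms and constants, and prove the translation correct;
3. bound the number of universal variables, since satisfiability for the whole class is NEXPTIME-complete [Lewis, 1980];
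4. prove or cite the small model theorem for the class, and then guess and check a model.

The present proof has no second language, so it needs no translation or quantifier bookkeeping. The local conditions are the semantics itself, and Lemma 1 merely unfolds their recursion. The small model theorem is replaced by the fact that intersection with $W$ commutes with $\cup$ and $\cap$.

## 7 Related Work

The logic and the statement of the Main Theorem are due to Manandhar [1994]. Three points in the printed argument need repair, which is why we use none of its intermediate results.

- **Completeness.** The inconsistent system $x=\bot$ is in normal form and meets none of the six clash conditions. If rule premises are matched literally, the same holds for $x=f:y\ \wedge\ x=\forall f:C\ \wedge\ y=\neg C$.
- **Termination.** Consider $x=f:\ \supseteq g(y)\ \wedge\ y=\exists g:u\ \wedge\ x=f:\{v,w\}$. Rule $(\subseteq)$ adds $x=\exists f:u$. Rule (SSetE) replaces this by $u=v\sqcup w$, after which $(\subseteq)$ applies again. Termination therefore depends on the order in which rules are applied.
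- **Hardness.** The translation of the satisfiable formula $\neg p$ contains $\mathit{true}\sqcap x_1\sqcap\exists f:(x_p\sqcap\neg x_1)$. This requires an atom to have a successor, contrary to (S2), so the translated term is inconsistent.

As sections 4 and 5 show, none of these affects the truth of the Main Theorem.

Keeping one witness per subformula is a familiar way to obtain NP bounds in modal logic, for example for S5 [Ladner, 1977]. Intersecting sets with a small subdomain is also the basis of the relativized interpretations used in computable set theory [Cantone and Nicolosi-Asmundo, 2015].

NP-completeness of set matching and set unification goes back to Kapur and Narendran [1986]; see the survey [Dovier et al., 2006]. The idea of requiring each complementary pair, and each clause padded with *false*, to equal $\{\mathit{true},\mathit{false}\}$ comes from the reduction for set unification in [Dovier et al., 1996]. In section 5 all these sets describe a single attribute value, so no nesting is needed.

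## 8 Summary and Conclusions

Decidability and the NP upper bound for Manandhar's logic follow from one property: its local conditions survive restriction to the labels and the values of the names. The lower bound needs only conjunction and unnested set descriptions.

The argument also covers set difference $f:g(x)-h(y)$, which the original paper obtains only when $h(y)\subseteq g(x)$ is known. Add the local condition $f(e)=g(x)\setminus h(y)$ to figure 1. Since $X\mapsto X\cap W$ commutes with difference, the proofs go through as before.

The procedure is designed to make the theorem easy to verify, and we make no claim about its efficiency in practice.

## References

- P. Bernays and M. Schönfinkel. 1928. Zum Entscheidungsproblem der mathematischen Logik. *Mathematische Annalen* 99.
- D. Cantone and M. Nicolosi-Asmundo. 2015. The decision problem for a three-sorted fragment of set theory with restricted quantification and finite enumerations. arXiv:1506.01476.
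- S. A. Cook. 1971. The complexity of theorem-proving procedures. *Proceedings of the 3rd ACM Symposium on Theory of Computing*.
- A. Dovier, E. G. Omodeo, E. Pontelli and G. Rossi. 1996. {log}: A language for programming in logic with finite sets. *Journal of Logic Programming* 28(1).
- A. Dovier, E. Pontelli and G. Rossi. 2006. Set unification. *Theory and Practice of Logic Programming* 6(6). arXiv:cs/0110023.
- M. Johnson. 1991. Features and formulae. *Computational Linguistics* 17(2).
- M. Johnson. 1994. Computing with features as formulae. *Computational Linguistics* 20(1).
- D. Kapur and P. Narendran. 1986. NP-completeness of the set unification and matching problems. *Proceedings of the 8th Conference on Automated Deduction*.
- R. E. Ladner. 1977. The computational complexity of provability in systems of modal propositional logic. *SIAM Journal on Computing* 6(3).
- H. R. Lewis. 1980. Complexity results for classes of quantificational formulas. *Journal of Computer and System Sciences* 21(3).
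- S. Manandhar. 1994. An attributive logic of set descriptions and set operations. *Proceedings of the 32nd Annual Meeting of the ACL*, 255–262. arXiv:cmp-lg/9405031.
- F. P. Ramsey. 1930. On a problem of formal logic. *Proceedings of the London Mathematical Society* (2) 30.
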